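# Universal Approximation for Invariant Distributions using Equivariant Coupling Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows for molecules and lattice fields are built to commute with the symmetries of the system. Coupling flows give exact likelihoods cheaply, and they can be made equivariant by padding the data with Gaussian variables. To our knowledge, it was not known whether the resulting models are universal, since existing proofs for coupling flows break the symmetry.

We show that they are universal for every compact group under which some configuration has trivial stabilizer. This covers three or more particles under rigid motions and permutations, and lattice gauge fields. The approximation holds in both directions of KL divergence, needs only one scalar scale per block, and is well-conditioned for smooth strongly log-concave targets. The hypothesis cannot be dropped: a conservation law prevents rotation-equivariant RealNVP flows on $\mathbb R^3\times\mathbb R^3$ from approximating even some nearly Gaussian targets. Matrix-valued scales restore universality for every compact group. The proof takes from Lee, Pabbaraju, Sevekari and Risteski the idea of treating the padding as a velocity and simulating phase-space dynamics by position-dependent forces.

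## 1 Introduction

A normalizing flow pushes a base density through a trainable invertible map. If the base density is invariant under a group $G$ and the map commutes with $G$, the model is invariant too (Rezende et al., 2019; Köhler et al., 2020). This is a standard way to model Boltzmann distributions.

Coupling flows (Dinh et al., 2017) update one part of the variables as a function of the rest, which makes inverses and determinants cheap. For identical particles, however, no split of the centered coordinates respects both rotations and permutations. Midgley et al. (2023) therefore adjoin Gaussian variables on which the group also acts, and couple the data to them. Padded models of this kind are trained on the joint density.

It is unclear what this construction can represent. Proofs of universality for coupling flows select coordinates, partition space into cubes, or give each coordinate its own frequency (Teshima et al., 2020; Koehler et al., 2021; Lee et al., 2021). Averaging the resulting map over $G$ does not help, because it destroys both invertibility and the coupling structure.

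**Question:** *Can Gaussian-padded coupling flows approximate every invariant distribution when each block must be equivariant?*

We show that the answer is yes for the groups used for molecules and gauge fields, and no in general. The obstruction is angular momentum. If the shifts in a network exert no torque, the network preserves a hidden volume, even though its blocks rescale the variables.

Our starting point is the work of Lee et al. (2021). They view the padding as a velocity and, following Turaev (2002), generate arbitrary vector fields by averaging weak forces along an oscillation with distinct frequencies. Such an oscillation does not commute with an irreducible group action. We replace it by free motion that is switched on only in a small window of speeds, and average over translates of that window. This construction respects every isometry and also works on manifolds.

## 2 Overview of results

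### 2.1 Notation

Throughout, $M$ is a connected complete Riemannian manifold of dimension $d\ge2$, for instance $\mathbb R^d$. The group $G$ is a compact subgroup of its isometry group. We assume that $G$ is not transitive, since otherwise there is only one invariant distribution on $M$. We write $M_0$ for the set of points with trivial stabilizer.

Phase space is the tangent bundle $TM$, with points $(x,v)$, volume $dx\,dv$, and the induced action of $G$. We put $k=|v|^2/2$ and let $\gamma$ be the standard Gaussian density in dimension $d$.

**Definition 1.** A *kick* is a map
$$(x,v)\mapsto\big(x,\ e^{s(x)}v+t(x)\big),$$
where the scale $s$ is a smooth invariant scalar function and the shift $t$ is a smooth equivariant vector field. A *drift* follows the geodesic flow for time $\varphi(k)$, where $\varphi$ is smooth. A *network* is a finite composition of kicks and drifts.

On $\mathbb R^d$, a drift is $(x,v)\mapsto(x+\varphi(k)v,\,v)$, so both maps are affine coupling blocks. A kick has Jacobian determinant $e^{d\,s(x)}$, and a drift preserves volume. Networks form a group of equivariant diffeomorphisms.

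**Definition 2.** The *padded version* of a density $p$ on $M$ is $p^+(x,v)=p(x)\gamma(v)$. We fix a smooth positive invariant probability density $\pi$ on $M$ and put $\rho_0=\pi^+$. The *model density* of a network $f$ is $q_f=f_\#\rho_0$.

**Definition 3.** Let $(T_\tau)_{0\le\tau\le1}$ be a smooth family of equivariant diffeomorphisms of $M$ with $T_0=\mathrm{id}$. Its *lift* $\hat T_\tau$ sends $x$ to $T_\tau x$ and carries $v$ along the path of $x$ by parallel transport. On $\mathbb R^d$, $\hat T_\tau=T_\tau\times\mathrm{id}$.

### 2.2 Main results

**Theorem 1.** *Assume $M_0\neq\emptyset$. Let $\rho$ be any invariant probability density on $TM$, and let $\epsilon>0$. There is a network $f$ such that:*

1. *$\mathrm{TV}(\rho,q_f)\le\epsilon$;*
2. *$\mathrm{KL}(\rho\|q_f)\le\epsilon$, provided $\mathrm{KL}(\rho\|\rho_0)<\infty$;*
3. *$\mathrm{KL}(q_f\|\rho)\le\epsilon$, provided $\mathrm{KL}(\rho_0\|\rho)<\infty$.*

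*Suppose moreover that $\rho=p^+$, where $p=(T_1)_\#\pi$ for a family as in Definition 3. Then, for any compact $\mathcal C\subset TM_0$, the same $f$ can be chosen $\epsilon$-close to $\hat T_1$ in $C^1$ over $\mathcal C$.*

For the negative result, let $J:TM\to\mathfrak g^*$ be the momentum map. It is defined by $J(x,v)(A)=\langle A(x),v\rangle$, where $A\in\mathfrak g$ is viewed as a Killing field. We measure $J$ in a $G$-invariant norm. For rotations of $\mathbb R^3$, $|J|=|x\times v|$. A shift is *torque-free* if it is everywhere orthogonal to the orbits of $G$.

We call $(M,\pi)$ *standard* if $M$ is compact, or if $M=\mathbb R^d$, $G\subset O(d)$ and $\pi=\gamma$. In both cases $\Lambda:=\sup\rho_0|J|^d$ is finite.

**Theorem 2.** *Let $(M,\pi)$ be standard and $\dim G>0$. Every network with torque-free shifts satisfies*
$$q_f\,|J|^{d}\le\Lambda. \tag{1}$$
*For every $\epsilon>0$, there is a smooth invariant $p$, with $\log(p/\pi)$ bounded, such that $\mathrm{TV}(p^+,q)\ge1-\epsilon$ for all densities $q$ satisfying (1).*

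*For $SO(3)$ acting on $\mathbb R^3$, (1) holds for every composition of equivariant affine coupling blocks with entrywise scales, updating either $x$ or $v$. For every $\kappa>1$, there is a smooth invariant $p$ with $I\preceq-\nabla^2\log p\preceq\kappa I$ such that $p^+$ is not even a weak limit of their model densities.*

A *matrix kick* replaces $e^{s(x)}$ by a smooth equivariant field of invertible linear maps of $T_xM$.

**Theorem 3.** *Make no assumption on $M_0$. For every invariant $p$ with $\mathrm{KL}(p\|\pi)<\infty$ and every $\epsilon>0$, some composition $f$ of matrix kicks and drifts satisfies $\mathrm{KL}(p^+\|q_f)\le\epsilon$.*

Call a class of networks *universal* if it satisfies conclusions 1–3 of Theorem 1.

**Corollary 1.**

1. *(Particles.) Let $M$ be the space of $n\ge2$ points in $\mathbb R^3$ with centroid zero, with $\pi=\gamma$. Let $G$ be generated by rotations and any group of permutations of the points. Networks are universal if and only if $n\ge3$.*
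2. *(Gauge fields.) Let $M=SU(N)^{\mathcal E}$, where $N\ge 2$ and $\mathcal E$ is the edge set of a finite connected graph with at least two independent cycles. Let $G$ be the group of gauge transformations. Networks are universal.*
3. *(Conservative forces.) Let $(M,\pi)$ be standard. Networks whose shifts are gradients of invariant functions are universal if and only if $G$ is finite.*
4. *(Conditioning.) Let $M=\mathbb R^d$, $G\subset O(d)$, $\pi=\gamma$ and $M_0\ne\emptyset$. Let $p$ be smooth and invariant, with $I\preceq-\nabla^2\log p\preceq\kappa I$. The network approximating $p^+$ can be chosen so that the singular values of $Df$ lie in $[\kappa^{-1/2}-\epsilon,\,1+\epsilon]$ on any prescribed compact subset of $TM_0$.*

**Remark 1.** Our blocks are deliberately weak. Any architecture that contains them inherits Theorem 1, for example one with a separate scale for each particle. Since $\rho$ is arbitrary, the theorem also covers padding whose law depends equivariantly on $x$.

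**Remark 2.** The conditioners may be drawn from any class that is locally $C^1$-dense among smooth equivariant ones. The blocks and their inverses then converge locally in $C^1$. The $C^1$ statement therefore survives, and so does conclusion 1, by Scheffé's lemma. The KL conclusions also depend on the tails of the conditioners.

**Remark 3.** When $M_0$ is nonempty it has full measure, so $\mathcal C$ can have probability arbitrarily close to one. We prove no conditioning bound at configurations with nontrivial stabilizer, and no bound on the number of blocks.

## 3 Preliminaries

### 3.1 Group actions and transport

We use the principal orbit and slice theorems in the following form.

**Fact 1** (Bredon, 1972). *If $M_0\neq\emptyset$, then $M_0$ is open, its complement has measure zero, and $M_0/G$ is connected. Every point of $M_0$ has an invariant neighborhood equivariantly diffeomorphic to $G\times B$. Here $B$ is an open ball of dimension $d-\dim G$, and $G$ acts on the first factor.*

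Since $G$ is not transitive, $\dim B\ge1$. The next fact is needed only for Corollary 1(4).

**Fact 2** (Caffarelli, 2000; Cordero-Erausquin and Figalli, 2019). *Let $e^{-V}$ and $e^{-W}$ be smooth positive probability densities on $\mathbb R^d$ with finite second moments. The quadratic optimal transport map from the first to the second is unique, is the gradient of a convex function, and is a smooth diffeomorphism. If $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I\succ0$, it is $\sqrt{\beta/\alpha}$-Lipschitz.*

### 3.2 Vector fields on phase space

Vector fields are smooth and act as derivations, with $[X,Y]=XY-YX$. The flow of $X$ is $\exp(\tau X)$. A field on $TM$ is *vertical* if it does not move $x$.

For a field $\xi$ on $M$, let $\xi^{\rm v}$ be the vertical field $\dot v=\xi(x)$. Let $E$ be the vertical field $\dot v=v$, and let $Z$ generate the geodesic flow. In local coordinates,
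$$Z=v\cdot\partial_x-\Gamma(v,v)\cdot\partial_v. \tag{2}$$
We call $sE+t^{\rm v}$ a *kick field* and $\varphi(k)Z$ a *drift field*. Their flows consist of kicks and drifts, respectively.

For compact $K\subset TM$, let $\mathrm{Diff}_K$ be the group of diffeomorphisms equal to the identity outside $K$. With the $C^\infty$ topology, it is a metrizable topological group.

**Fact 3.** *Let $g_r\in\mathrm{Diff}_K$ be a smooth family with $g_0=\mathrm{id}$ and $\partial_rg_r|_{r=0}=X$. Then $(g_{\tau/n})^n\to\exp(\tau X)$ in $C^\infty$. Likewise, if $X_\tau$ is a smooth time-dependent field supported in $K$, the ordered products of the maps $\exp(X_{j/n}/n)$, $0\le j<n$, converge in $C^\infty$ to its time-one map.*

This is the classical convergence theorem for consistent one-step methods (Hairer et al., 1993), applied to the ODE together with its variational equations of each order.

## 4 Proof Sketch of Theorem 1

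### 4.1 Overview of strategy

We first reach the target approximately by an equivariant ODE that moves only a compact subset of $TM_0$. We then simulate this ODE by networks that are exactly the identity outside a fixed compact set. The tails are never disturbed, which is what gives convergence in KL.

Such networks come from commutators. A kick can be localized in position and a drift can be localized in speed, so their commutator is localized in both. The main work is to show that these commutators generate every equivariant field.

Lemmas 1–3 are proved in Appendices A–C. The remaining steps are given in full here.

### 4.2 Equivariant transport with compact support

**Lemma 1.** *Let $N$ be $M$ or $TM$, and let $O\subset N$ be a nonempty invariant open set with $O/G$ connected. Let $\rho_1,\rho$ be invariant probability densities on $N$ that agree almost everywhere outside $O$, with $\rho_1$ smooth and positive. For every $\epsilon>0$, there is a smooth equivariant time-dependent field, supported in a compact subset of $O$, whose time-one map pushes $\rho_1$ to a density $\rho'$ such that:*

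- *$\mathrm{TV}(\rho,\rho')\le\epsilon$;*
- *$\mathrm{KL}(\rho\|\rho')\le\epsilon$ if $\mathrm{KL}(\rho\|\rho_1)<\infty$;*
- *$\mathrm{KL}(\rho'\|\rho)\le\epsilon$ if $\mathrm{KL}(\rho_1\|\rho)<\infty$.*

The proof truncates the likelihood ratio and applies the construction of Moser (1965), averaged over $G$.

### 4.3 Vector fields that networks can simulate

Let $\mathcal G_K$ be the closure of the set of networks that belong to $\mathrm{Diff}_K$. It is a closed subgroup. Define
$$\mathfrak h_K=\{X\text{ supported in }K:\ \exp(\tau X)\in\mathcal G_K\text{ for all }\tau\in\mathbb R\}.$$
Both sets increase with $K$.

**Lemma 2.**

1. *$\mathfrak h_K$ is a Lie algebra and is closed in $C^\infty$.*
2. *The time-one map of a smooth time-dependent field with values in $\mathfrak h_K$ belongs to $\mathcal G_K$.*
3. *If $g$ is a network, then $g_*\mathfrak h_K\subset\mathfrak h_{g(K)}$. If $Y$ is a kick or drift field, then $[Y,\mathfrak h_K]\subset\mathfrak h_{K'}$ for every compact neighborhood $K'$ of $K$.*
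4. *Let $Y$ be a kick field that vanishes for $x$ outside a compact set $C$, and let $\varphi$ have compact support. Then $[Y,\varphi(k)Z]\in\mathfrak h_K$ for every compact neighborhood $K$ of $\{x\in C,\ k\in\operatorname{supp}\varphi\}$.*

### 4.4 Every equivariant field can be simulated

**Lemma 3.** *For every compact $K_0\subset TM_0$, there is a compact $K$ such that $\mathfrak h_K$ contains all equivariant vertical fields supported in $K_0$.*

The proof starts from a difference of two double brackets in which all motion of $x$ cancels. The remainder is a vertical field built from derivatives of a radial bump function of $v$. Over $M_0$, equivariant kicks can move this bump in every direction, so convolution turns it into an arbitrary function. Further brackets remove the derivatives.

Free motion now converts control of the velocity into control of the position.

**Lemma 4.** *Lemma 3 holds with the word "vertical" omitted.*

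*Proof.* Let $X$ be equivariant and supported in $K_0$. Let $Y$ be the vertical field whose value at $(x,v)$ is the projection of $X(x,v)$ to $T_xM$. By (2), $[Y,Z]$ has the same projection as $X$. Thus $Y$ and $X-[Y,Z]$ are both vertical, equivariant and supported in $K_0$. Apply Lemma 3 to these two fields, and then Lemma 2(1) and (3). ∎

### 4.5 Putting the components together

Apply Lemma 1 with accuracy $\epsilon/2$, $O=TM_0$ and $\rho_1=\rho_0$. Its hypotheses hold by Fact 1. Let $\Phi$ be the resulting map and $\rho'=\Phi_\#\rho_0$.

By Lemma 4 and Lemma 2(2), there are a compact $K$ and networks $f_n\to\Phi$ in $\mathrm{Diff}_K$. The densities $q_{f_n}$ equal $\rho'$ outside $K$. They converge to it uniformly on $K$, where $\rho'$ is bounded below. Hence
$$\|\log(q_{f_n}/\rho')\|_\infty\to0. \tag{3}$$
By dominated convergence, each of the three distances that is finite for $\rho'$ is the limit of the corresponding distance for $q_{f_n}$. This proves conclusions 1–3.

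For the last assertion, enlarge $\mathcal C$ to $\{x\in C,\ |v|\le R\}$, with $C\subset M_0$ compact and invariant. The maps $\hat T_\tau$ are equivariant and are isometries on fibers. They therefore preserve $TM_0$, and $(\hat T_1)_\#\rho_0=p^+$.

Multiply the generator of $\hat T_\tau$ by an invariant cutoff that is compactly supported in $TM_0$ and equals one near $\bigcup_\tau\hat T_\tau(\mathcal C)$. The new time-one map $\Phi_1$ agrees with $\hat T_1$ near $\mathcal C$. The density $\rho_1=(\Phi_1)_\#\rho_0$ equals $p^+$ on $\hat T_1(\mathcal C)$, and $\log(\rho_1/\rho_0)$ is bounded.

Put $O=TM_0\setminus\hat T_1(\mathcal C)$. Every point of $O$ is joined, within its fiber and inside $O$, to $\{x\in M_0,\ |v|>R\}$. This set has connected fibers because $d\ge2$, so $O/G$ is connected. Lemma 1 now gives a map $\Phi_2$, compactly supported in $O$, that pushes $\rho_1$ close to $p^+$.

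The composition $\Phi=\Phi_2\circ\Phi_1$ lies in some $\mathcal G_K$ and agrees with $\hat T_1$ near $\mathcal C$. Approximating it as above completes the proof. ∎

## 5 Related Work

**Equivariant flows.** Rezende et al. (2019) built equivariant flows from Hamiltonian dynamics and connected them to Noether's theorem. Köhler et al. (2020) used equivariant ODEs. Midgley et al. (2023) introduced coupling flows equivariant under rigid motions and permutations, using the augmentation of Huang et al. (2020). Learned rescalings and shifts of momenta go back at least to Levy et al. (2018). Kanwar et al. (2020) constructed gauge-equivariant coupling flows without padding, which our theorems do not address.

The closest universality results concern architectures without the coupling restriction. Katsman et al. (2021) treat continuous-time equivariant flows on closed manifolds, and Bose et al. (2021) treat equivariant residual flows. Lemma 1 is in the spirit of those results. The new steps here are Lemmas 3 and 4 and the obstruction in Theorem 2.

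**Universality without symmetry.** Teshima et al. (2020), Koehler et al. (2021) and Lyu et al. (2022) prove approximation theorems for unrestricted coupling flows. Lee et al. (2021) obtain well-conditioned Wasserstein approximation of padded strongly log-concave targets. Theorem 2 shows that the equivariant version of their theorem is false for rotations of $\mathbb R^3$. Draxler et al. (2024) study convergence with well-conditioned blocks, and show that volume-preserving flows are not universal. Inequality (1) is an obstruction of that kind for the measure $|J|^{-d}dx\,dv$.

**Generating groups of diffeomorphisms.** Passing from a closed group of maps to its Lie algebra is standard in geometric control. Berger and Turaev (2022) use this method for Hamiltonian shears. Subtracting brackets to obtain function multiples of vector fields is familiar from Andersén–Lempert theory (Kaliman and Kutzschebauch, 2008). Localizing supports by commutators is a classical device in the study of diffeomorphism groups.

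## 6 Conclusion

Padded equivariant coupling flows with scalar scales are universal whenever some configuration has trivial stabilizer. For continuous symmetries, they need shifts that exert torque. With matrix scales, they approximate padded targets for every compact group.

We have not classified the remaining actions for scalar scales. One small case left open is three particles under rotations and reflections together. Bounds on depth also remain open.

## References

- P. Berger, D. Turaev. Generators of groups of Hamiltonian maps. arXiv, 2022.
- A. J. Bose, M. Brubaker, I. Kobyzev. Equivariant finite normalizing flows. arXiv, 2021.
- G. Bredon. *Introduction to Compact Transformation Groups.* Academic Press, 1972.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019.
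- L. Dinh, J. Sohl-Dickstein, S. Bengio. Density estimation using Real NVP. ICLR, 2017.
- F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. ICML, 2024.
- E. Hairer, S. Nørsett, G. Wanner. *Solving Ordinary Differential Equations I.* Springer, 1993.
- C.-W. Huang, L. Dinh, A. Courville. Augmented normalizing flows. arXiv, 2020.
- S. Kaliman, F. Kutzschebauch. Criteria for the density property of complex manifolds. *Invent. Math.*, 2008.
- G. Kanwar et al. Equivariant flow-based sampling for lattice gauge theory. *Phys. Rev. Lett.*, 2020.
- I. Katsman et al. Equivariant manifold flows. NeurIPS, 2021.
- F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. ICML, 2021.
- J. Köhler, L. Klein, F. Noé. Equivariant flows: exact likelihood generative learning for symmetric densities. ICML, 2020.
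- H. Lee, C. Pabbaraju, A. Sevekari, A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951, 2021.
- D. Levy, M. Hoffman, J. Sohl-Dickstein. Generalizing Hamiltonian Monte Carlo with neural networks. ICLR, 2018.
- J. Lyu et al. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906, 2022.
- L. Midgley et al. SE(3) equivariant augmented coupling flows. NeurIPS, 2023.
- J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 1965.
- D. Rezende, S. Racanière, I. Higgins, P. Toth. Equivariant Hamiltonian flows. arXiv, 2019.
- T. Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS, 2020.
- D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity*, 2002.

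## A Proof of Lemma 1

### A.1 Approximating the likelihood ratio

Let $\ell=\log(\rho/\rho_1)$, which vanishes almost everywhere outside $O$. For bounded $\psi$, put
$$D_0(\psi)=\int|e^\psi\rho_1-\rho|,\qquad D_1(\psi)=\int|\psi-\ell|\,\rho,\qquad D_2(\psi)=\int|\psi-\ell|\,e^\psi\rho_1.$$
When $e^\psi\rho_1$ is a probability density, these bound the three distances in the lemma. We consider $D_1$ only if $\mathrm{KL}(\rho\|\rho_1)<\infty$, in which case $\ell\in L^1(\rho)$. We consider $D_2$ only if $\mathrm{KL}(\rho_1\|\rho)<\infty$, in which case $\ell\in L^1(\rho_1)$.

Let $\ell_n$ be $\ell$ clipped to $[-n,n]$. Since $e^{\ell_n}\rho_1\le\rho+\rho_1$ and $|\ell_n-\ell|\le|\ell|$, dominated convergence gives $D_0(\ell_n)\to0$ and $D_1(\ell_n)\to0$. The inequality $e^n(\ell-n)\le e^\ell$ gives
$$D_2(\ell_n)\le\int_{\ell>n}\rho+\int_{\ell<-n}|\ell|\,\rho_1\to0.$$

For fixed $n$, approximate $\ell_n$ in $L^1(\rho_1)$ by functions in $C_c^\infty(O)$ bounded by $n$. Averaging over $G$ makes them invariant without increasing the error. A subsequence converges almost everywhere, and each $D_i$ is continuous under bounded almost everywhere convergence. We thus obtain invariant $\psi_n\in C_c^\infty(O)$ with $D_i(\psi_n)\to0$.

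To normalize, choose an invariant $\chi\in C_c^\infty(O)$ with $\chi\ge0$ and $\int\chi\rho>0$. This is possible because $\rho(O)=\rho_1(O)>0$. The continuous functions $c\mapsto\int e^{\psi_n+c\chi}\rho_1$ converge pointwise to $c\mapsto\int e^{c\chi}\rho$. The limit is strictly increasing and equals one at zero. So for large $n$ there are $c_n\to0$ such that
$$\rho'=e^{\psi_n+c_n\chi}\rho_1$$
is a probability density. Since $\|c_n\chi\|_\infty\to0$, we still have $D_i(\psi_n+c_n\chi)\to0$. Fix a large $n$.

### A.2 Constructing the flow

The function $\rho_1-\rho'$ is smooth, invariant and compactly supported in $O$, and it has integral zero. Since $O/G$ is connected, $G$ permutes the components of $O$ transitively. The integrals over the components are therefore equal, and hence all zero.

On a connected manifold, a smooth compactly supported function with integral zero is the divergence of a compactly supported field. So there is a field $W$, compactly supported in $O$, with $\operatorname{div}W=\rho_1-\rho'$. Averaging over $G$ makes $W$ equivariant.

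Put $\mu_\tau=(1-\tau)\rho_1+\tau\rho'$ and $X_\tau=W/\mu_\tau$. Then $\partial_\tau\mu_\tau+\operatorname{div}(\mu_\tau X_\tau)=0$, so the time-one map pushes $\rho_1$ to $\rho'$. ∎

## B Proof of Lemma 2

Fact 3 gives part (2) directly. It also gives the following principle.

$(*)$ The initial velocity of a smooth curve in $\mathcal G_K$ through the identity belongs to $\mathfrak h_K$.

**Part (1).** Scalar multiples are immediate. For sums, apply $(*)$ to $\exp(rX)\circ\exp(rY)$. The space is closed because flows depend continuously on the field. If $X,Y\in\mathfrak h_K$, conjugation within $\mathcal G_K$ gives $\exp(rY)_*X\in\mathfrak h_K$. Finally,
$$\frac{\exp(rY)_*X-X}{r}\longrightarrow[X,Y]\quad\text{in }C^\infty\text{ as }r\to0. \tag{4}$$

**Part (3).** Conjugation by $g$ is continuous from $\mathrm{Diff}_K$ to $\mathrm{Diff}_{g(K)}$ and sends networks to networks. This proves the first assertion. For the second, $\exp(rY)(K)\subset K'$ for small $r$, so (4) applies in $\mathfrak h_{K'}$.

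**Part (4).** Put
$$X=\varphi(k)Z,\qquad g_r=\exp(rY),\qquad X_r=(g_r)_*X,\qquad K_0=\{x\in C,\ k\in\operatorname{supp}\varphi\}.$$
The fields $X_r$ and $X$ agree when $x\notin C$. When $x\in C$, both vanish outside $K_0\cup g_r(K_0)$. Choose a compact neighborhood $K_1$ of $K_0$ in the interior of $K$. For small $r$, the difference $X_r-X$ is supported in $K_1$.

For small $|\tau|$, an $X$-trajectory starting outside $K$ avoids $K_1$ up to time $\tau$. It is therefore also an $X_r$-trajectory. Hence the network
$$\exp(-\tau X)\circ g_r\circ\exp(\tau X)\circ g_r^{-1}=\exp(-\tau X)\circ\exp(\tau X_r)$$
belongs to $\mathrm{Diff}_K$. By $(*)$, $X_r-X\in\mathfrak h_K$. Now use (4). ∎

The same proof applies when networks may also contain matrix kicks.

## C Proof of Lemma 3

### C.1 Reduction to a single fiber

Cover the projection of $K_0$ by finitely many sets $U\cong G\times B$ from Fact 1. By an invariant partition of unity, it suffices to treat fields supported in a fixed compact subset of one $TU$.

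Let $b$ be the first coordinate on $B$. It is an invariant function on $U$ with $\nabla b\ne0$. Choose an orthonormal frame $e_1,\dots,e_d$ of $TM$ along $\{1\}\times B$ with $e_1=\nabla b/|\nabla b|$, and extend it equivariantly to $U$. This is where trivial stabilizers are used.

The coordinates $v_i=\langle e_i(x),v\rangle$ identify $TU$ with $U\times\mathbb R^d$, with $G$ acting only on $U$. Write $\partial_i=\partial/\partial v_i$, so that $E=\sum_iv_i\partial_i$. For an invariant $a\in C_c^\infty(U)$ and a field $Y$ on $\mathbb R^d$, write $aY$ for the vertical field $a(x)Y(v)$. Both $a\partial_i$ and $aE$ are kick fields.

Let $\mathcal D_R$ and $\mathcal X_R$ be the smooth functions and fields on $\mathbb R^d$ supported in the closed ball of radius $R$. Call a subset $\mathcal Y$ of some $\mathcal X_R$ *good* if the following holds: for every compact invariant $C\subset U$, there is a single compact $K$ such that $aY\in\mathfrak h_K$ for all $Y\in\mathcal Y$ and all invariant $a$ supported in $C$.

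It suffices to show that every $\mathcal X_R$ is good. Indeed, an equivariant vertical field on $TU$ is a smooth map $B\times\mathbb R^d\to\mathbb R^d$. Those supported in a fixed compact set are $C^\infty$ limits of finite sums of products $aY$, supported in a fixed larger product set.

Given $C$, fix an invariant cutoff $\chi\in C_c^\infty(U)$ with values in $[0,1]$ that equals one near $C$. Good sets have three closure properties.

- **(G1)** Finite unions, linear spans and $C^\infty$ closures of good sets are good, by Lemma 2(1).
- **(G2)** If $\mathcal Y$ is good, so is the set of brackets of its elements, because $a[Y,Y']=[aY,\chi Y']$.
- **(G3)** If $\mathcal Y$ is good, so is the set of its pushforwards under the maps $v\mapsto\delta v+c$ with $0<\delta\le1$ and $|c|\le R$.

For (G3), use the kick with scale $\log\delta$ and shift $\chi\sum_ic_ie_i$. The images of $K$ under all these kicks lie in one compact set, so Lemma 2(3) applies.

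### C.2 A bracket identity

Let $Y,Y'$ be vertical fields, let $X$ be any field, and put $u=Xb$. For any function $a$ of $x$,
$$[bY',[aY,X]]-[Y',[abY,X]]=a\Big((Y'u)\,Y-(Yu)\,Y'+u\,[Y',Y]\Big). \tag{5}$$
To check this, put $A=[aY,X]$. Since vertical fields annihilate $a$ and $b$,
$$[abY,X]=bA-auY,\qquad Ab=a\,Yu,\qquad [bY',A]-[Y',bA]=-(Ab)Y'.$$
The left side of (5) is therefore $-a(Yu)Y'+[Y',auY]$, which equals the right side.

For a function $w$ on $\mathbb R^d$, define
$$P_{ij}(w)=(\partial_jw)\,\partial_i-(\partial_iw)\,\partial_j,\qquad Q_j(w)=\sum_iv_iP_{ij}(w)+w\,\partial_j.$$
The expression in parentheses in (5) is $P_{ij}(u)$ for $(Y,Y')=(\partial_i,\partial_j)$. It is $Q_j(u)$ for $(Y,Y')=(E,\partial_j)$.

### C.3 Generating all fields on the fiber

**Step 1: one bump.** Choose $\theta(v)=\Theta(k)\in\mathcal D_1$, with $\Theta$ smooth and compactly supported and $\int\theta=1$. For the drift field $X=\Theta'(k)Z$,
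$$u=Xb=\Theta'(k)\langle\nabla b,v\rangle=|\nabla b|\,\partial_1\theta.$$
Apply (5) to the two pairs $(Y,Y')$ above, with $a/|\nabla b|$ in place of $a$.

By Lemma 2(4), the inner brackets lie in some $\mathfrak h_K$, with $K$ depending only on $C$. They vanish for $x\notin C$, so the outer fields may be replaced by the kick fields $\chi bY'$ and $\chi Y'$. Lemma 2(3) now shows that
$$\{P_{ij}(\partial_1\theta),\ Q_j(\partial_1\theta):1\le i,j\le d\}$$
is good.

**Step 2: convolution.** Let $g(v)=\delta v+c$ and $w^g=w\circ g^{-1}$. Direct substitution gives
$$g_*P_{ij}(w)=\delta^2P_{ij}(w^g),\qquad g_*Q_j(w)=\delta\Big(Q_j(w^g)-\sum_ic_iP_{ij}(w^g)\Big).$$
Also $(\partial_1\theta)^g=\delta\,\partial_1(\theta^g)$. By (G1) and (G3), the fields $P_{ij}(\partial_1\theta^g)$ and $Q_j(\partial_1\theta^g)$, over all $0<\delta\le1$ and $|c|\le R$, form a good set.

Every $w\in\mathcal D_R$ is a $C^\infty$ limit of linear combinations of these $\theta^g$. To see this, mollify $w$ with $\theta$ and replace the convolution by Riemann sums. Therefore
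$$\{P_{ij}(\partial_1w),\ Q_j(\partial_1w):\ w\in\mathcal D_R,\ 1\le i,j\le d\}$$
is good for every $R$.

**Step 3: second derivatives.** For any function $u$, the product rule gives
$$\sum_iP_{ij}(v_iu)=\sum_iv_iP_{ij}(u)+(1-d)\,u\,\partial_j.$$
Hence
$$u\,\partial_j=\frac1d\Big(Q_j(u)-\sum_iP_{ij}(v_iu)\Big).$$
Take $u=\partial_1^2w$ with $w\in\mathcal D_R$. Then $v_iu=\partial_1(v_i\partial_1w-\delta_{i1}w)$, so Step 2 covers every term on the right. Thus $\{\partial_1^2Y:Y\in\mathcal X_R\}$ is good for every $R$, where derivatives act componentwise.

**Step 4: removing the derivatives.** Let $Y,Y'\in\mathcal X_R$, and let $S$ translate fields by $3Re_1$. We have
$$(1-S)Y(v)=\partial_1\int_0^{3R}Y(v-re_1)\,dr,$$
and similarly for $S^{-1}$. Hence $(1-S)^2Y$ and $(1-S^{-1})^2Y'$ both lie in $\partial_1^2\mathcal X_{7R}$.

The supports of these two fields meet only in the ball of radius $R$, where they equal $Y$ and $Y'$. Their bracket is therefore $[Y,Y']$. By (G2), the set of all brackets of elements of $\mathcal X_R$ is good.

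Finally, let $w\in\mathcal D_R$, and let $\zeta\in\mathcal D_{R+1}$ equal one near the ball of radius $R$. Then
$$2w\,\partial_j=[\zeta\partial_j,\ v_jw\,\partial_j]+[w\,\partial_j,\ \zeta v_j\partial_j].$$
So $\mathcal X_R$ lies in the span of brackets of elements of $\mathcal X_{R+1}$, and it is good. ∎

## D Proof of Theorem 2

**The density bound.** A Killing field has constant inner product with the velocity along a geodesic. A drift therefore preserves both $J$ and volume. A torque-free kick multiplies $J$ by $e^{s(x)}$ and volume by $e^{d\,s(x)}$. Every composition $f$ thus satisfies $|J\circ f|^d=|J|^d\,|\det Df|$. By the change of variables formula,
$$(q_f|J|^d)\circ f=\rho_0|J|^d\le\Lambda.$$

**Concentrated targets.** Choose an orbit $\mathcal O$ of positive dimension. It is compact, and it has measure zero because $G$ is not transitive. Let $\nu$ be its invariant probability measure, padded with a standard Gaussian $v\in T_xM$. Then $J\ne0$ holds $\nu$-almost surely. Consider the open sets
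$$S=\{\operatorname{dist}(x,\mathcal O)<r,\ |v|<1/\delta,\ |J|>\delta\}.$$
First choose $\delta$ so that $\nu(S)>1-\epsilon/2$; this probability does not depend on $r$. Then choose $r$ so that $\Lambda\delta^{-d}\operatorname{vol}(S)<\epsilon/2$. Every $q$ satisfying (1) has $q(S)<\epsilon/2$.

Let $\beta_n$ be smooth invariant probability densities supported within distance $1/n$ of $\mathcal O$. Put $p_n=(1-1/n)\beta_n+\pi/n$. Then $\log(p_n/\pi)$ is bounded, and $p_n^+\to\nu$ weakly. For large $n$ we have $p_n^+(S)>1-\epsilon/2$, which gives the bound on total variation.

**Rotations of $\mathbb R^3$.** Consider an equivariant block $v\mapsto D(x)v+t(x)$ with $D(x)$ diagonal and invertible. The vector $t(x)$ is fixed by all rotations that fix $x$, so $x\times t(x)=0$.

Moreover, $gD(x)g^{-1}=D(gx)$ is diagonal for every rotation $g$. Only finitely many diagonal matrices have a given spectrum, and $SO(3)$ is connected. So $D(x)$ commutes with every rotation, and $D(x)=\lambda(x)I$.

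The block therefore multiplies $|x\times v|$ by $|\lambda|$ and volume by $|\lambda|^3$. The same is true with $x$ and $v$ exchanged. This proves (1), with $\Lambda=m^2$ and $m=\max_x\gamma(x)|x|^3$. The maximum is attained at $|x|^2=3$.

Choose a smooth radial compactly supported $h$ with $\int h\gamma=0$ and $h>0$ on this sphere. For small $\eta>0$, the density $p=(1+\eta h)\gamma$ satisfies
$$\max_xp(x)|x|^3>m,\qquad -\nabla^2\log p=I+O(\eta).$$
Dilating $p$ leaves the first quantity unchanged. For small $\eta$, a dilation therefore achieves $I\preceq-\nabla^2\log p\preceq\kappa I$.

Taking $v\perp x$ with $|v|^2=3$ shows that the open set $S'=\{p^+|J|^3>\Lambda\}$ is nonempty. Every model density satisfies
$$q(S')\le\int_{S'}\Lambda|J|^{-3}<p^+(S').$$
By the portmanteau theorem, $p^+$ is not a weak limit of model densities. ∎

## E Proof of Theorem 3

In this appendix, networks may contain matrix kicks. Apply Lemma 1 with $N=O=M$ and $\rho_1=\pi$. It gives equivariant fields $\xi_\tau$, supported in a compact set $C$, that transport $\pi$ to a density $p'$ with $\mathrm{KL}(p\|p')\le\epsilon/2$.

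Let $\xi^{\rm h}$ be the field that moves $x$ along $\xi$ and transports $v$ in parallel. Let $L_\xi$ be the vertical field $\dot v=\nabla_v\xi$. From (2),
$$[\xi^{\rm v},Z]=\xi^{\rm h}-L_\xi.$$
Choose a smooth compactly supported $\varphi$ with values in $[0,1]$ that equals one on $[0,R]$. Set
$$X_\tau=[\xi_\tau^{\rm v},\varphi(k)Z]+L_{\xi_\tau}=\varphi'(k)\langle\xi_\tau,v\rangle Z+\varphi(k)\,\xi_\tau^{\rm h}+(1-\varphi(k))L_{\xi_\tau}.$$

**The flow approximates the target.** The field $X_\tau$ has the following properties, with constants independent of $R$.

- It vanishes for $x\notin C$.
- It satisfies $|X_\tau k|\le ck$, because $Z$ and $\xi^{\rm h}$ preserve $k$.
- Its divergence is the bounded function $\operatorname{div}\xi_\tau$, because the bracket of two divergence-free fields is divergence-free.

Its flow $\Phi_\tau$ therefore exists on $[0,1]$, and $q_R=(\Phi_1)_\#\rho_0$ satisfies $|\log(q_R/\rho_0)|\le c'(1+k)$.

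On $\{k<R\}$ the field equals $\xi_\tau^{\rm h}$, which preserves that set. Hence $q_R=(p')^+$ there. By dominated convergence, as $R\to\infty$,
$$\mathrm{KL}(p^+\|q_R)=\mathrm{KL}(p\|\pi)-\int p^+\log\frac{q_R}{\rho_0}\ \longrightarrow\ \mathrm{KL}(p\|p').$$
Fix $R$ such that $\mathrm{KL}(p^+\|q_R)<\epsilon$.

**Networks approximate the flow.** The flow $g_\tau$ of $L_{\xi_\tau}$ consists of matrix kicks. The maps $g_\tau^{-1}\circ\Phi_\tau$ are generated by
$$(g_\tau^{-1})_*[\xi_\tau^{\rm v},\varphi(k)Z].$$
By Lemma 2(3) and (4), these fields lie in a single $\mathfrak h_K$. By Lemma 2(2), there are networks $f_n\to g_1^{-1}\circ\Phi_1$ in $\mathrm{Diff}_K$.

As in (3), the logarithm of the ratio between $q_{f_n}$ and $(g_1^{-1})_\#q_R$ tends to zero uniformly. Pushing both densities through $g_1$ preserves this property. Thus $f=g_1\circ f_n$ works for large $n$. ∎

## F Proof of Corollary 1

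**Particles.** For $n\ge3$, take a noncollinear configuration with distinct pairwise distances. A symmetry of this configuration fixes every pair of labels, so its permutation is trivial. Its rotation then fixes two independent vectors and is trivial too. Theorem 1 applies. For $n=2$, the group acts on $M\cong\mathbb R^3$ as $SO(3)$ or $O(3)$. Every equivariant shift is torque-free, and Theorem 2 applies.

**Gauge fields.** Give $M$ the product bi-invariant metric. Put the identity on the edges of a spanning tree. On two further edges, put matrices whose joint commutant consists of scalars. A gauge transformation that fixes this configuration is constant and central, so it acts trivially on all of $M$. Hence $M_0\ne\emptyset$. There are more edges than vertices, so the action is not transitive. Theorem 1 applies.

**Conservative forces.** Gradients of invariant functions are torque-free, so Theorem 2 excludes infinite $G$.

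If $G$ is finite, then $M_0\ne\emptyset$, because the fixed set of a nontrivial isometry is closed and nowhere dense. The proof of Theorem 1 uses only shifts compactly supported in one of the sets $U$ of Appendix C. For finite $G$, the coordinates $b_1,\dots,b_d$ of $B$ are invariant local coordinates. Such a shift therefore has the form $\sum_ia_i\nabla(\chi b_i)$, with each $a_i$ invariant and compactly supported.

Each $a_i$ is a difference of two positive invariant functions. For invariant $s$ and $b$, scaling by $e^{-s}$, shifting by $\pm\nabla b$ and scaling by $e^s$ produces the shift $\pm e^s\nabla b$. Every required kick is therefore a composition of kicks with gradient shifts.

**Conditioning.** Let $T$ be the optimal transport map from $\gamma$ to $p$. It is equivariant by uniqueness. Applying Fact 2 to $T$ and $T^{-1}$ gives $\kappa^{-1/2}I\preceq DT\preceq I$.

The maps $T_\tau=(1-\tau)\,\mathrm{id}+\tau T$ are smooth and strongly monotone, so they are diffeomorphisms. Both KL hypotheses of Theorem 1 hold, because $\log p$ has quadratic growth and $p$ has a finite second moment. The last assertion of Theorem 1, with $\hat T_1=T\times\mathrm{id}$, gives the claim. ∎
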